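# Randomized Exploration without Resets for Linearly $Q^\pi$-Realizable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning when the action-value function of every stationary policy is linear in $d$ known features. Published algorithms for this model need a simulator, restarts from a fixed distribution, deterministic transitions, or mixing. We give a polynomial-time randomized algorithm that needs none of these. With high probability, the *squared* suboptimality gaps of all actions it takes in $K$ episodes sum to $\mathrm{poly}(d,H,\log K)$, where $H$ bounds the expected episode length, even if an adversary chooses every initial state. This yields $\sqrt K$ regret, polylogarithmic regret under a gap condition, and analogous guarantees on a single trajectory of a discounted Markov decision process. The main tools are 1) an exploration bonus restricted to a set of states chosen by one random seed, and 2) a calibrated predictor of past features from later states, which supplies the distribution of the seed.

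## 1 Introduction

Randomized exploration draws a random value function and acts on it. Xiong et al. (2021) showed that one random seed per episode gives near-minimax regret in tabular Markov decision processes (MDPs). Their motivation was function approximation, where upper confidence bounds are often out of reach. This paper treats a basic model with that difficulty, *linear $Q^\pi$-realizability*: the action-value function of every policy is linear in known features. An exploration bonus can destroy this linearity, so the regressions of optimistic value iteration are misspecified.

Existing algorithms compensate by collecting the same kind of data again. They return to earlier states with a simulator (Lattimore et al., 2020; Yin et al., 2022), or rerun policies from a fixed initial distribution (Weisz et al., 2023; Mhammedi, 2024). The latter two algorithms are not known to run in polynomial time. Neither option is available to an agent that has only one trajectory, or whose initial states change arbitrarily. For linear MDPs, arbitrary initial states are harmless (Jin et al., 2020). Under $Q^\pi$-realizability, a comparable guarantee is known for deterministic transitions (Ke et al., 2026). We prove one for stochastic transitions.

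**Our Contributions.**

- We introduce Random Mask Exploration (RME). It runs in polynomial time, and its cumulative squared suboptimality is polylogarithmic in the number of episodes $K$, for adversarial initial states (Theorem 1). Its regret is therefore of order $\sqrt K$ in the worst case and polylogarithmic under a gap. The bounds do not depend on the number of states or actions.
- RME learns a discounted MDP from one trajectory, with no reset, mixing or coverage assumption, when only *stationary* policies are assumed to have linear values (Theorem 2). To our knowledge, no polynomial sample bound has been published for this problem, even with unlimited computation.

The dependence on $K$ is optimal up to logarithmic factors. The dependence on the dimension and horizon is a polynomial of very high degree, so the result establishes tractability and is not a minimax bound.

**Main Challenge and Technical Overview.** A bonus has linear value functions if it is supported on states where the action matters (Weisz et al., 2023). The learner does not know these states, and may see no reward that reveals them. It must also plan from old data that it cannot regenerate. The proof has four parts.

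**1.** We show that realizability for stationary policies gives a hierarchy of sets on which bonuses are well specified (Appendix B).

**2.** We give a pessimistic planner that bootstraps only where it has proved that the action matters. Its regressions remain well specified on all old data (Appendix D).

**3.** We mask the bonus with a random direction, drawn from the outputs of a calibrated backward predictor. Some masks are invalid, and the learner cannot tell which. We prove that the valid ones alone explore enough (Appendix E).

**4.** We give every visited state a chance to launch such an exploration. This makes the pessimistic estimate accurate on the data, and yields a confidence ellipsoid for $Q^*$ without computing an optimistic value function (Appendix F).

## 2 Related Work

Randomized value functions were studied by Osband et al. (2016), with worst-case analyses by Russo (2019), Zanette et al. (2020) and Xiong et al. (2021). Goo and Hong (2026) give minimax Bayesian bounds for posterior sampling. These guarantees concern tabular or linearly structured transitions.

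Under $Q^\pi$-realizability, planning with a simulator is tractable (Du et al., 2020; Lattimore et al., 2020; Yin et al., 2022; Weisz et al., 2022). Abbasi-Yadkori et al. (2019) learn from one trajectory under mixing and feature excitation. Weisz et al. (2023) gave the first polynomial sample bound for the episodic online problem and asked for an efficient algorithm. Mhammedi (2024) gave one that is efficient given a cost-sensitive classification oracle. Both assume a layered MDP. Ke et al. (2026) obtain $\widetilde O(dH^3\sqrt K)$ regret in polynomial time for deterministic transitions and adversarial initial states. Tkachuk et al. (2024) and Zheng (2026) study offline learning under coverage assumptions. Linear Bellman completeness is a different assumption, for which efficient algorithms were given by Golowich and Moitra (2024) and Fan (2026).

We borrow several ideas. The range of a state, the skipping of low-range states, and the layered analogue of our Lemma 1 are due to Weisz et al. (2023). Keeping old rollouts valid by fixing the rollout policy is related to the freezing of Ke et al. (2026). Pessimistic regression is standard offline (Jin et al., 2021). Our calibration loop is the multicalibration method of Hébert-Johnson et al. (2018), and describing a state by what precedes it goes back at least to Misra et al. (2020).

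## 3 Preliminaries

The state space $\mathcal S$ is countable and the action space $\mathcal A$ has size $A$. Taking $a$ in $s$ gives a reward in $[0,1]$ with mean $R(s,a)$. The process then moves to $s'$ with probability $P(s'\mid s,a)$, and the episode ends with the remaining probability. A known integer $H$ bounds the expected number of steps from every state under every policy, including history-dependent ones.

Let $V^\pi,Q^\pi$ be the expected total rewards, and let $\pi^*$ be a stationary optimal policy with values $V^*,Q^*$. The gap is $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and $\Delta_{\min}$ is the infimum of the positive gaps.

**Assumption 1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, and a known $B\ge1$, such that every stationary randomized policy satisfies $Q^\pi=\langle\phi,\theta^\pi\rangle$ for some $\|\theta^\pi\|\le B$.

A layered finite-horizon MDP with $d$ features per layer is a special case with dimension $dH$. Replacing $\phi$ by $(\phi,1)/\sqrt2$, we assume that one coordinate of $\phi$ equals $1/\sqrt2$.

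The initial state $s_1^k$ of episode $k$ may depend arbitrarily on the past. Let $\mathrm{reg}_k$ be $V^*(s_1^k)$ minus the learner's expected return in episode $k$, given the past and $s_1^k$. The regret is $\mathrm{Reg}(K)=\sum_{k\le K}\mathrm{reg}_k$.

Write $PU(s,a)=\sum_{s'}P(s'\mid s,a)U(s')$ and $G(s,\pi)=\sum_a\pi(a\mid s)G(s,a)$. The *range* of $G$ at $s$ is $\mathrm{rg}\,G(s)=\max_aG(s,a)-\min_aG(s,a)$. For bounded $f$ on $\mathcal S$, let $V_f^\pi(s)=\mathbb E^\pi_s\sum_tf(s_t)$ and $Q_f^\pi=PV^\pi_f$. Telescoping gives, for every bounded $U$ and every policy,

$$U(s)=\mathbb E_s^\pi\sum_t\big(U(s_t)-PU(s_t,a_t)\big).\tag{1}$$

Hence, for stationary $\pi$, $Q_f^\pi$ is the only bounded solution of $G=P(f+G(\cdot,\pi))$. Also $U\le(R+PU)(\cdot,\pi)$ implies $U\le V^\pi$, and likewise with equalities.

A *spanner* of a set in $\mathbb R^d$ is a subset of at most $d$ vectors that represents every element with coefficients in $[-2,2]$ (Lemma 10).

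## 4 Main Results

### 4.1 Algorithm

The parameters $m,\lambda,\Gamma,W,\tau,\varepsilon,\beta,\alpha,\kappa$ are listed in Appendix A. The algorithm keeps a matrix $\Sigma$ and sets $\mathcal A(s)$ of surviving actions. Sets and functions on $\mathcal S$ are stored through their defining parameters and evaluated on demand. Define the uncertainty and the bonus by

$$\sigma(s)=\max_{a\in\mathcal A(s)}\|\phi(s,a)\|_{\Sigma^{-1}},\qquad b(s)=\min\{1,\sigma(s)/\alpha\}.$$

A state is *new* if $\sigma(s)>\alpha$. It is *certified* if $\mathcal A(s)\ne\mathcal A$; this never happens at a new state. Otherwise it is *open*. Let $\mathcal C$ and $\mathcal O$ be the certified and open sets.

The *default policy* $\bar\nu$ is uniform on a spanner of $\{\phi(s,a):a\in\mathcal A(s)\}$, chosen by a fixed rule. Let $\nu$ be the same policy for the full action set. Thus $\nu$ never changes, and $\bar\nu=\nu$ outside $\mathcal C$.

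A *sample* is a state-action pair together with its *rollout*, the rest of its episode. We write $\phi_k$ for the feature of the sample from episode $k$, and set $\phi_k=0$ if there is none. All subroutines use only the samples stored before the current epoch.

> **Algorithm 1: Random Mask Exploration (RME).**
> Start with $\Lambda=\lambda I$ and $\mathcal A(s)=\mathcal A$. For $k=1,\dots,K$:
>
> 1. If $k=1$ or $\det\Lambda>2\det\Sigma$, begin an epoch.
>    - (a) Round the entries of $\Lambda$ to the grid $\frac{\lambda}{2d}\mathbb Z$, add $\frac\lambda2I$ to $\Lambda$, and set $\Sigma=\Lambda$.
>    - (b) Obtain $\hat\theta$ from Plan with the observed rewards. At each state that is not new, remove every $a\in\mathcal A(s)$ for which some $a'\in\mathcal A(s)$ satisfies
>    $$\langle\phi(s,a')-\phi(s,a),\hat\theta\rangle>2\kappa\big(\|\phi(s,a)\|_{\Sigma^{-1}}+\|\phi(s,a')\|_{\Sigma^{-1}}\big).$$
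>    - (c) Run Calibrate.
> 2. Mark step 1, and mark each of steps $2,\dots,m$ independently with probability $1/m$. For each mark draw a policy independently: $\bar\nu$ with probability $1/2$, and otherwise $\pi_v$ for a random seed $v$. At each step follow the policy of the latest mark.
> 3. If the last mark drew $\bar\nu$ and the episode reached it, store that step as a sample and add $\phi_k\phi_k^\top$ to $\Lambda$.

**Pessimistic Planning.** Plan takes rewards in $[0,1]$. It starts with $\mathcal T_0=\mathcal C$ and $U_0=0$, and for $i=1,\dots,m$ does the following.

1. For each sample, let $Y_k$ be the reward collected until the rollout next arrives in $\mathcal T_{i-1}$, plus $U_{i-1}$ at that state. If the episode ends first, add nothing.
2. Let $\hat\theta_i$ be $\Sigma^{-1}\sum_k\phi_kY_k$ rounded to the grid, and set $\underline Q_i(s,a)=\langle\phi(s,a),\hat\theta_i\rangle-\beta\sigma(s)$.
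3. Form $\mathcal T_i$ by adding to $\mathcal T_{i-1}$ every open $s$ with $\max_a\underline Q_i(s,a)\ge\underline Q_i(s,\nu)+3\beta\sigma(s)$.
4. Let $U_i(s)$ be $\max_{i'\le i,\,a\in\mathcal A(s)}\underline Q_{i'}(s,a)$, clipped to $[0,H]$.

Plan returns $\hat\theta_m$ and a policy $\hat\pi$. On $\mathcal T_m$ this policy takes an action attaining the maximum that defines $U_m$. Elsewhere it follows $\nu$.

**Backward Prediction.** Let $x(s,a)=\Sigma^{-1/2}\phi(s,a)$, where $\Sigma^{-1/2}$ denotes the inverse Cholesky factor. For open $s$ define

$$z(s,a)=\frac{x(s,a)-x(s,\nu)}{2\sigma(s)},\qquad F(s)=\frac{b(s)}{\sigma(s)^2}\,\mathrm{Cov}_{a\sim\nu(s)}\big(x(s,a)\big),$$

and let $F=0$ elsewhere. Then $\|z\|\le1$, and the entries of $F(s)$ are at most $b(s)$ in absolute value.

For each sample $(s,a)$ and each later state $y$ of its rollout, up to and including the first certified one, form the pair $(x(s,a),y)$. Call these pairs $(x_n,y_n)$. Calibrate fits a predictor $\mu(y_n)$ of $x_n$. Write $\bar\mu=\mu/\|\mu\|$, with $0/0=0$. Start from $\mu=0$, and stop at once unless

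$$\sum_n\|x_n\|^2\le md,\qquad\sum_nb(y_n)^2\le\Gamma/\alpha^2.\tag{2}$$

A *test* $\xi$ is an entry of $F$, or an entry of $F$ times a coordinate of the current $\bar\mu$. While some test and some coordinate $q$ satisfy

$$\Big|\sum_n\big(x_{n,q}-\mu_q(y_n)\big)\xi(y_n)\Big|>\varepsilon/\alpha,$$

add $\pm(\varepsilon\alpha/\Gamma)\xi$ to $\mu_q$, with the sign of the sum.

**A Single Random Seed.** Choose pair $n$ with probability $\alpha\,b(y_n)\|\mu(y_n)\|/(2W)$, and let the seed $v$ be $\bar\mu(y_n)$ rounded to $\frac\tau d\mathbb Z^d$. With the remaining probability, which is at least $1/2$ by Lemma 6, let $v=0$. The seed *selects* an open state $s$ if $\langle z(s,a),v\rangle>2\tau$ for some $a$. The masked bonus is

$$\zeta_v(s)=b(s)\,\mathbf 1\{s\text{ is certified or selected by }v\}.$$

The policy $\pi_v$ is the output of Plan with rewards $r_t=\zeta_v(s_{t+1})$.

### 4.2 Regret Analysis

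Running time counts feature evaluations and arithmetic operations, including square roots and rounding.

**Theorem 1.** Let Assumption 1 hold and let $\delta\in(0,1)$. There is $N=\mathrm{poly}(d,H,\log(2KB/\delta))$ such that, for any adaptive choice of initial states, with probability at least $1-\delta$ RME satisfies

$$\sum_{k=1}^K\sum_t\Delta(s_t^k,a_t^k)^2\le N,\qquad\sum_{k=1}^K\mathrm{reg}_k^2\le N,\qquad\mathrm{Reg}(K)\le\min\Big\{\sqrt{NK},\ \frac N{\Delta_{\min}}\Big\}.$$

Its running time is polynomial in $N$, $A$ and the number of steps played.

In particular, for all $\epsilon>0$ at once, at most $N/\epsilon^2$ episodes are more than $\epsilon$-suboptimal.

**Theorem 2.** Consider a $\gamma$-discounted MDP whose discounted action-value functions satisfy Assumption 1. There are $N=\mathrm{poly}(d,\frac1{1-\gamma},\log(2TB/\delta))$ and a polynomial-time algorithm that, on one trajectory of $T$ steps without resets, achieves with probability at least $1-\delta$

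$$\sum_{t=1}^T\Delta(s_t,a_t)^2\le N,\qquad\sum_{t=1}^T\big((1-\gamma)V^*(s_t)-r_t\big)\le\sqrt{NT}.$$

The second sum is the discounted regret of Liu and Su (2020). The special case of Theorem 1 with layers and a fixed initial distribution answers the computational question of Weisz et al. (2023) under exact realizability. Compared with Ke et al. (2026), Theorem 1 allows stochastic transitions, at the price of a much larger polynomial.

## 5 Proof Outline

Let $\Pi$ be the set of stationary policies that use only surviving actions and follow $\nu$ at new states. Let

$$\mathcal I=\tfrac12V_b^{\bar\nu}+\tfrac12\mathbb E_vV_b^{\pi_v}$$

be the expected bonus collected by a freshly drawn policy.

### 5.1 Concentration and Pessimism

There are fixed sets $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$, unknown to the learner, such that a reward supported on $\mathcal H_j$ has a linear $Q$-function under $\nu$, with negligible range outside $\mathcal H_{j+1}$. Put $p_j=b\,\mathbf 1_{\mathcal H_j}$. For such a reward, Plan loses about $\varepsilon V^\pi_{p_{j+m}}$ against any $\pi\in\Pi$. It pays for uncertainty only where the action matters.

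### 5.2 Exploration by Random Masks

We first bound $V_{p_j}^\pi$ through the value of a function that is essentially an unknown linear combination of the entries of $F$. Calibration holds for all such combinations at once. It shows that the advantage function of this unknown reward is nearly a mixture of seeds whose masks lie in $\mathcal H_{j+2}$. Plan succeeds for those seeds. Up to negligible terms, we get

$$V^\pi_{p_j}\le2M\,\mathcal I+\tfrac12V^\pi_{p_{j+m+2}}$$

for a polynomial $M$. Iterating removes the last term.

### 5.3 Combining the Bounds

From any visited state, RME may draw a policy, follow it, and then take a sample. An elliptical potential argument therefore bounds the sum of $(P\mathcal I)^2$ over visited pairs. This controls the error of the pessimistic estimate on the samples, so $\|\hat\theta-\theta^{\pi^*}\|_\Sigma\le\kappa$. Every surviving action then has gap at most $6\kappa\alpha b(s)$. This holds even when the seed is invalid, because all policies use surviving actions.

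## 6 Conclusion

Linear action values suffice for polynomial-time learning with $\sqrt K$ regret, even when the learner can never repeat an experiment. Randomization enters through a bonus mask that only needs to be valid some of the time.

The result has three limitations. The degree of $N$ is in the hundreds, and we did not optimize it. The proof uses exact realizability, whereas Weisz et al. (2023) and Ke et al. (2026) tolerate misspecification. The algorithm also enumerates the actions. Removing any of these limitations would be of interest.

## Appendix A. Table of Notations

Each parameter depends only on earlier ones. The absolute constant $C_0$ is large enough that $100\,dm^4K\eta\le\delta$.

| Meaning | Definition |
|---|---|
| Negligible scale | $\iota=\lceil C_0\log(2dHKB/\delta)\rceil$, $\ \eta=2^{-\iota}$ |
| Length cap | $m=4H\iota+2$ |
| Norm bound | $c=27d^2H/\eta$, $\ \bar B=6HBc^{m^2}$ |
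| Regularizer | $\lambda=1/(8K\bar B^2)$, $\ \ell=\log(1/\lambda)$ |
| Potential bound | $\Gamma=250m^4d^4\ell$, $\ W=2\sqrt{md\Gamma}$ |
| Exploration factor | $M=80d^2W^3$, $\ \tau=1/(8M)$ |
| Calibration | $\varepsilon=\tau^3/(8d^5)$, $\ J=md\Gamma/\varepsilon^2$ |
| Radii | $\beta=10m\sqrt{dJ}$, $\ \alpha=\varepsilon/(5\beta)$, $\ \kappa=10H^2M\sqrt\Gamma/\alpha$ |

Although $\bar B$ is exponentially large, $\ell=O(m^2\iota)$. So $\Gamma$, $J$ and $\kappa$ are polynomial in $d,H,\iota$.

We use three facts throughout.

1. By Markov's inequality on blocks of $2H$ steps, the probability that at least $m/2$ steps remain is at most $\eta$, from any state under any policy.
2. Step 1(a) increases $\Lambda$, by at most $\lambda I$. Hence $\lambda I\preceq\Sigma-\sum_k\phi_k\phi_k^\top\preceq2K\lambda I$ and $\Sigma\preceq2KI$. Consequently $\|\phi\|_{\Sigma^{-1}}$, $\sigma$ and $b$ are all at least $1/(2\sqrt K)>3H\eta$.
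3. Over time, $\Sigma$ and $\mathcal C$ grow, while $\sigma$ and $b$ do not increase.

## Appendix B. States Where the Action Matters

**Lemma 1.** There are deterministic sets $\emptyset=\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ with the following properties.

(a) If $|f|\le\mathbf 1_{\mathcal H_j}$, then $Q_f^\nu$ is linear with a parameter of norm at most $2Bc^j$, and $\mathrm{rg}\,Q^\nu_f\le\eta$ outside $\mathcal H_{j+1}$.

(b) We have $\mathrm{rg}\,Q^\nu\le\eta$ outside $\mathcal H_1$, and $\mathrm{rg}\,Q^*\le3H\eta$ outside $\mathcal H_m$.

*Proof.* Let $\mathcal P_j$ be the set of stationary policies equal to $\nu$ outside $\mathcal H_j$. Let $\mathcal D_j$ be the convex hull of $\{Q^\pi-Q^{\pi'}:\pi,\pi'\in\mathcal P_j\}$. Define

$$\mathcal H_{j+1}=\mathcal H_j\cup\{s:\mathrm{rg}\,Q^\pi(s)>\eta/(2c^j)\text{ for some }\pi\in\mathcal P_j\}.$$

For (a) it suffices to show that $|f|\le\mathbf 1_{\mathcal H_j}$ implies $Q^\nu_f\in c^j\mathcal D_j$. This is trivial for $j=0$. Assume it for $j$, and let $|f|\le\mathbf 1_{\mathcal H_{j+1}}$.

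Take at most $d$ policies $\pi_l\in\mathcal P_j$ whose parameters form a spanner of $\{\theta^\pi:\pi\in\mathcal P_j\}$. We can partition $\mathcal H_{j+1}\setminus\mathcal H_j$ into sets $E_l$ such that $\mathrm{rg}\,Q^{\pi_l}\ge\rho:=\eta/(4dc^j)$ on $E_l$. For each $s\in E_l$ there is then a sign $e(s)$ such that some action satisfies $e(s)(Q^{\pi_l}(s,a)-V^{\pi_l}(s))\ge\rho/2$.

Let $g$ be supported on $E_l$ with $0\le eg\le1$. Put $u=\rho/(6H)$, $V=V^{\pi_l}+uV_g^{\pi_l}$ and $G=R+PV$. Then

$$V=G(\cdot,\pi_l)+ug,\qquad|G-Q^{\pi_l}|\le\rho/6.$$

At $s\in E_l$, some action has $e(s)(G(s,a)-G(s,\pi_l))\ge\rho/6\ge u$. Mixing $\pi_l$ with these actions gives $\pi'\in\mathcal P_{j+1}$ with $V=G(\cdot,\pi')$. By (1), $Q^{\pi'}=Q^{\pi_l}+uQ_g^{\pi_l}$. The function $f_l=f\mathbf 1_{E_l}$ is a difference of two such $g$, so $G_l:=Q^{\pi_l}_{f_l}\in u^{-1}\mathcal D_{j+1}$.

Next, $h_l=G_l(\cdot,\pi_l)-G_l(\cdot,\nu)$ satisfies $|h_l|\le2H\mathbf 1_{\mathcal H_j}$, and $G_l=P(f_l+h_l+G_l(\cdot,\nu))$. Therefore

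$$Q^\nu_{f_l}=G_l-Q^\nu_{h_l}\in(u^{-1}+2Hc^j)\mathcal D_{j+1}.$$

Sum over $l$ and add the part of $f$ on $\mathcal H_j$. Since $c^j+d(u^{-1}+2Hc^j)\le c^{j+1}$, the induction is complete.

The first claim of (b) holds by definition. For the second, let $\pi^{(0)}=\nu$. Let $\pi^{(j+1)}\in\mathcal P_{j+1}$ be greedy for $Q^{\pi^{(j)}}$ on $\mathcal H_{j+1}$. Policy improvement gives

$$V^{\pi^{(j+1)}}\ge Q^{\pi^{(j)}}(\cdot,\pi^{(j+1)})\ge Q^{\pi^{(j)}}(\cdot,\pi^*)-\eta.$$

Unrolling along $\pi^*$ yields $0\le V^*-V^{\pi^{(m-1)}}\le2H\eta$. Finally, $\mathrm{rg}\,Q^{\pi^{(m-1)}}\le\eta$ outside $\mathcal H_m$. ∎

## Appendix C. Good Events

Write $b_k$ and $\mathcal I_k$ for the functions in force during episode $k$.

**Lemma 2.** There are at most $4d\ell$ epochs. With probability at least $1-\delta/2$, every episode has fewer than $m/2$ steps, and

$$\sum_{k,t}b_k(s_t^k)^2\le\Gamma/\alpha^2,\qquad\sum_{k,t}\big(P\mathcal I_k(s^k_t,a^k_t)\big)^2\le\Gamma/\alpha^2.$$

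*Proof.* The total increase of $\log\det\Lambda$ is at most $d\log(2K/\lambda)\le2d\ell$, which bounds the number of epochs. The length bound fails with probability at most $K\eta\le\delta/4$.

Let $X_k=\min\{1,\|\phi_k\|_{\Sigma^{-1}}^2\}$. While an episode is played, $\Sigma\preceq\Lambda$ and $\det\Lambda\le2\det\Sigma$, so $\Lambda\preceq2\Sigma$. Thus $X_k\le4\log(1+\|\phi_k\|^2_{\Lambda^{-1}})$, and $\sum_kX_k\le8d\ell$.

Reveal the marks one step at a time. Let $\mathcal F_{k,t}$ be the history on arrival at step $t\le m/2$, before its mark is revealed. For $0\le i<m/2$, consider the event that the set of marks from $t$ onward is $\{t,t+i\}$ and the last one draws $\bar\nu$. These events are disjoint, and each has probability at least $1/(6m^2)$. By the spanner property, $\bar\nu$ picks an action with $\|\phi\|_{\Sigma^{-1}}\ge\sigma/(2d)$ with probability at least $1/d$. Therefore

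$$\mathbb E[X_k\mid\mathcal F_{k,t}]\ge\frac{\alpha^2}{24m^2d^3}\sum_{i<m/2}\mathbb E\,b_k(s_{t+i})^2,$$

where the last expectation follows one freshly drawn policy from $s_t^k$. Also $\mathcal I_k(s_t^k)\le\sum_{i<m/2}\mathbb E\,b_k(s_{t+i})+H\eta$. By Cauchy–Schwarz,

$$\alpha^2\mathcal I_k(s_t^k)^2\le24m^3d^3\,\mathbb E[X_k\mid\mathcal F_{k,t}]+2H^2\eta^2.$$

By Jensen's inequality, the same bound holds for $\alpha^2(P\mathcal I_k(s^k_t,a^k_t))^2$ when $t<m/2$, if we condition on the history through $a_t^k$.

For each fixed $t$, either choice of history is a filtration in $k$. Apply Lemma 12 to these at most $m$ filtrations, each with failure probability $\delta/(4m)$. Each sum of conditional means is then at most $18d\ell$. Sum over $t$ and use $b_k\le\mathcal I_k$. ∎

On this event (2) always holds. Indeed, $\sum_k\|\phi_k\|^2_{\Sigma^{-1}}\le d$ over stored samples, and each visited step occurs in at most one pair.

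We next list the regression targets used in the analysis. For a function $f$, let $\mathcal Kf(s,a)$ be the expected sum of $f$ over the states after $(s,a)$, under $\nu$, up to and including the first certified one. Define

$$p_j=b\,\mathbf 1_{\mathcal H_j},\qquad f_j(s)=\mathbf 1\{s\in\mathcal O\cap\mathcal H_{j+1}\}\,\frac{\mathrm{Var}_{a\sim\nu(s)}\mathcal Kp_j(s,a)}{W^2b(s)}.$$

A *target* $Y$ is one of the following functions of a rollout:

- a response used in step 1 of Plan;
- the sum that defines $\mathcal Kf$, where $f\in\{p_j,\,f_j,\,f_j\bar\mu_q\}$, $j\le m^2$, $q\le d$ and $|f|\le1$.

Let $G_Y(s,a)$ be its mean under $\nu$.

**Lemma 3.** With probability at least $1-\delta/4$, either the length bound of Lemma 2 fails or the following holds in every epoch. Every target with $G_Y=\langle\phi,w\rangle$ and $\|w\|\le\bar B$ satisfies

$$\Big\|\Sigma^{-1}\sum_k\phi_kY_k-w\Big\|_\Sigma\le\beta,$$

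both before and after the estimate is rounded.

*Proof.* Since the MDP and the sets $\mathcal H_j$ are fixed, a target is determined by the following record:

- the pairs $(\Sigma,\hat\theta)$ computed so far, and at most $m$ earlier iterates of Plan;
- a rounded seed;
- at most $J$ calibration updates, each given by indices and a sign (Lemma 6);
- the type of the target and its indices.

The first item has at most $9d^3\ell$ grid numbers. Under the length bound each is at most $1/\lambda$ in absolute value, and so takes at most $e^{3\ell}$ values. The first, second and fourth items each have at most $e^J$ possibilities. The third has at most $e^{4dJ}$. So all targets belong to a deterministic family of size at most $e^{7dJ}$.

Fix a member $Y$. On a rollout of $L$ steps, $|Y|\le L+H$. Thus $Y'=Y\mathbf 1\{L\le m\}$ is bounded by $2m$, and its mean differs from that of $Y$ by at most $2m\eta$. Now reveal all marks and drawn policies at the start of each episode. Then $\phi_k$ is known before the outcome of its rollout. Apply Lemma 11 to the centered $Y'_k$ with failure probability $\delta e^{-7dJ}/4$. The noise contributes at most $2m\sqrt{17dJ}$ to the error.

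For an actual target, the rollout is read only until it arrives in a set containing the current $\mathcal C$. That set contains every earlier certified set, so every stored rollout followed $\nu$ until then. Hence the conditional mean of $Y'_k$ is within $2m\eta$ of $\langle\phi_k,w\rangle$. This bias contributes at most $2m\eta\sqrt K\le1/2$. The regularizer contributes at most $\sqrt{2K\lambda}\,\bar B=1/2$, and rounding at most $1$. The total is at most $\beta$. ∎

From now on we work on the events of Lemmas 2 and 3.

## Appendix D. Pessimism

**Lemma 4.** Suppose $\mathcal C\subseteq\mathcal H_j$ and $j+m\le m^2$. Run Plan with the observed rewards, or with rewards $\zeta_v(s_{t+1})$ where $\zeta_v$ is supported on $\mathcal H_j$. Let $R$ and $V^\pi$ refer to the rewards used. Then there is a function $V$ such that, for all $\pi\in\Pi$,

$$V^\pi-\varepsilon V^\pi_{p_{j+m}}-3H^2\eta\le V\le V^{\hat\pi}.$$

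Moreover $R+PV=\langle\phi,\theta\rangle$ with $\|\theta\|\le\bar B$ and $\|\hat\theta_m-\theta\|_\Sigma\le\beta$.

*Proof.* In this proof, $Q^\nu$ and $V^*$ also refer to the rewards used. In both cases $Q^\nu$ is linear with norm at most $2Bc^j$, and has range at most $\eta$ outside $\mathcal H_{j+1}$.

Let $Q_i$ be the mean of the target in iteration $i$. Let $V_i$ equal $U_{i-1}$ on $\mathcal T_{i-1}$ and $Q_i(\cdot,\nu)$ elsewhere, so that $Q_i=R+PV_i$.

*Linearity.* We show by induction that $\mathcal T_i\subseteq\mathcal H_{j+i}$ and $U_i\le V^*$. This holds for $i=0$. Given it for $i-1$, we have $0\le Q_i\le Q^*\le H$. Set $f=\mathbf 1_{\mathcal T_{i-1}}(U_{i-1}-Q_i(\cdot,\nu))$. Then

$$Q_i-Q^\nu=P\big(f+(Q_i-Q^\nu)(\cdot,\nu)\big),$$

so $Q_i=Q^\nu+Q_f^\nu$. Since $|f|\le H\mathbf 1_{\mathcal H_{j+i-1}}$, Lemma 1 shows that $Q_i$ is linear with norm at most $\bar B$, and has range at most $2H\eta$ outside $\mathcal H_{j+i}$. Lemma 3 gives, for surviving actions,

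$$Q_i-2\beta\sigma\le\underline Q_i\le Q_i.\tag{3}$$

Hence $U_i\le V^*$. A state added in iteration $i$ has $\max_aQ_i(s,a)\ge Q_i(s,\nu)+\beta\sigma(s)$. Since $\beta\sigma>2H\eta$, it lies in $\mathcal H_{j+i}$.

*Monotonicity.* On $\mathcal T_{i-1}$ we have $U_i\ge U_{i-1}$. At a newly added state, (3) gives $U_i\ge Q_i(\cdot,\nu)$. So $D=V_{i+1}-V_i$ is nonnegative on $\mathcal T_i$. Elsewhere $D=PD(\cdot,\nu)$. Stopping at the first arrival in $\mathcal T_i$ shows that $D\ge0$ everywhere. Therefore $Q_{i+1}\ge Q_i$.

*Upper bound.* By (3) and monotonicity, $V_{m+1}\le Q_{m+1}(\cdot,\hat\pi)$. So $V_m\le V_{m+1}\le V^{\hat\pi}$ by (1).

*Lower bound.* Let $\pi\in\Pi$. On $\mathcal T_i$, (3) gives $V_{i+1}\ge Q_i(\cdot,\pi)-2\beta\sigma$. Elsewhere $V_{i+1}\ge Q_i(\cdot,\nu)$. There, the difference $Q_i(\cdot,\pi)-Q_i(\cdot,\nu)$ is zero at new states, at most $5\beta\sigma$ at open states, and at most $2H\eta$ outside $\mathcal H_{j+m}$. At states that are not new, $5\beta\sigma=\varepsilon b$. Thus

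$$V_{i+1}\ge Q_i(\cdot,\pi)-\varepsilon p_{j+m}-2H\eta.$$

Unroll this for $m-1$ steps along $\pi$. The remainder is at most $H\eta$. Take $V=V_m$. ∎

## Appendix E. Exploration by Random Masks

Fix an epoch, after its step 1(b).

**Lemma 5.** Suppose $\mathcal C\subseteq\mathcal H_j$ and $j\le m^2$. Let $f$ be a function defining a target in Appendix C, with $|f|\le p_j$. Then $G=\mathcal Kf$ has range at most $2H\eta$ outside $\mathcal H_{j+1}$, and $G=\langle x,\omega\rangle$ with

$$\Big\|\omega-\sum_nx_nf(y_n)\Big\|\le\beta,\qquad\|\omega\|\le W/\alpha.\tag{4}$$

For every $\pi\in\Pi$,

$$V_f^\pi\le V_b^{\bar\nu}+V_g^\pi,\qquad\text{where }g=Wb\,\mathbf 1_{\mathcal C}+\big(G(\cdot,\pi)-G(\cdot,\nu)\big)\mathbf 1_{\mathcal O}.\tag{5}$$

*Proof.* We have $G=PU$ for $U=f+\mathbf 1_{\mathcal S\setminus\mathcal C}\,G(\cdot,\nu)$. Hence $G=Q^\nu_{f'}$ with $f'=f-\mathbf 1_{\mathcal C}\,G(\cdot,\nu)$, and $|f'|\le2H\mathbf 1_{\mathcal H_j}$. Lemmas 1 and 3 give the range bound and the first part of (4). By (2), $\|\sum_nx_nf(y_n)\|\le W/(2\alpha)$, which gives the second part.

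Apply (1) to $U$. It says that $V^\pi_f=U+V^\pi_{g'}$, where $g'$ equals $G(\cdot,\pi)$ on $\mathcal C$ and $G(\cdot,\pi)-G(\cdot,\nu)$ elsewhere. At new states $g'=0$. On $\mathcal C$, (4) gives $g'\le W\sigma/\alpha=Wb$. Finally $U\le V_b^{\bar\nu}$, because $\bar\nu=\nu$ outside $\mathcal C$. ∎

**Lemma 6.** For any data, Calibrate makes at most $J$ updates and ends with $\alpha\sum_nb(y_n)\|\mu(y_n)\|\le W$. If (2) holds, then also $\sum_n\|x_n-\mu(y_n)\|^2\le md$.

*Proof.* If (2) fails, then $\mu=0$. Otherwise the squared error starts at no more than $md$. Every test satisfies $\sum_n\xi(y_n)^2\le\Gamma/\alpha^2$. So each update lowers the squared error by at least $2\varepsilon^2/\Gamma-\varepsilon^2/\Gamma$, and there are at most $J$ updates. At the end $\sum_n\|\mu(y_n)\|^2\le4md$. Apply Cauchy–Schwarz. ∎

Fix $j$ with $\mathcal C\subseteq\mathcal H_j$ and $j+m+2\le m^2$. Call a seed *valid* if $\zeta_v$ is supported on $\mathcal H_{j+2}$, and put

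$$\bar\zeta=\mathbb E_v\big[\mathbf 1\{v\text{ valid}\}\,\zeta_v\big].$$

The zero seed is valid, so $b\,\mathbf 1_{\mathcal C}\le2\bar\zeta$. By (4), $|\mathcal Kp_j|\le Wb$ at open states. Hence $0\le f_j\le p_{j+1}$, and Lemma 5 applies to $f_j$ and $f_j\bar\mu_q$ with index $j+1$.

**Lemma 7.** For every open state $s$ and every action $a$,

$$\mathcal Kf_j(s,a)-\mathcal Kf_j(s,\nu)\le10\tau W\,b(s)+4W\bar\zeta(s).$$

*Proof.* Write $\mu_n$ and $\bar\mu_n$ for the values at $y_n$.

*Step 1: calibration holds for $f_j$.* Write $\mathcal Kp_j=(W/\alpha)\langle x,u\rangle$, where $\|u\|\le1$ by (4). Then $f_j=\mathbf 1_{\mathcal H_{j+1}}\,u^\top Fu$. Outside $\mathcal H_{j+1}$, the range bound gives $u^\top Fu\le(2H\eta)^2/b\le2H\eta$. Also, by Lemma 6,

$$2H\eta\sum_n\|x_n-\mu_n\|\le2H\eta\,m\sqrt{Kd}\le1.$$

Expand $u^\top Fu$ in the entries of $F$ and use the stopping rule of Calibrate. For every $\|z\|\le1$, and for either $h_n=1$ or $h_n=\langle z,\bar\mu_n\rangle$, we obtain

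$$\alpha\Big|\sum_n\langle z,x_n-\mu_n\rangle f_j(y_n)h_n\Big|\le d^2\varepsilon+\alpha.\tag{6}$$

Define weights $w_n=\alpha f_j(y_n)\|\mu_n\|\ge0$. Their sum is at most $W$. Each $w_n$ is at most $2W$ times the probability of choosing pair $n$.

*Step 2: invalid seeds have little weight.* Let

$$Z=\{z(s',a'):s'\in\mathcal O\setminus\mathcal H_{j+2},\ a'\in\mathcal A\}.$$

Write $\mathcal K(f_j\bar\mu_q)=\langle x,\omega_q\rangle$. For $z=z(s',a')\in Z$, the range bound gives $|\langle z,\omega_q\rangle|\le H\eta/\sigma(s')\le1$. By (4),

$$\Big|\sum_n\langle z,x_n\rangle f_j(y_n)\bar\mu_{n,q}\Big|\le\beta+1.$$

Multiply by $z_q$, sum over $q$, and apply (6) with $h_n=\langle z,\bar\mu_n\rangle$. Since $\alpha\beta=\varepsilon/5$,

$$\sum_nw_n\langle z,\bar\mu_n\rangle^2\le\alpha\sqrt d(\beta+1)+d^2\varepsilon+\alpha\le2d^2\varepsilon\qquad(z\in Z).$$

Rounding moves a seed by at most $\tau$. So if pair $n$ gives an invalid seed, then $\langle z,\bar\mu_n\rangle>\tau$ for some $z\in Z$. Fix a spanner of $Z$. One of its at most $d$ members $z'$ then has $|\langle z',\bar\mu_n\rangle|>\tau/(2d)$. The total weight of invalid pairs is therefore at most

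$$d\,(2d/\tau)^2\cdot2d^2\varepsilon=\tau.$$

*Step 3: valid seeds account for the advantage.* Let $z=z(s,a)$ and $\mathcal Kf_j=\langle x,\omega\rangle$. By (4), and by (6) with $h_n=1$,

$$\alpha\langle z,\omega\rangle\le\sum_nw_n\langle z,\bar\mu_n\rangle+2d^2\varepsilon.$$

Invalid pairs contribute at most $\tau$. Valid pairs whose seed does not select $s$ have $\langle z,\bar\mu_n\rangle\le3\tau$, and contribute at most $3\tau W$. The remaining pairs contribute at most

$$2W\Pr(v\text{ is valid and selects }s)=2W\bar\zeta(s)/b(s).$$

So $\alpha\langle z,\omega\rangle\le5\tau W+2W\bar\zeta(s)/b(s)$. The left side of the lemma equals $2b(s)\,\alpha\langle z,\omega\rangle$. ∎

**Lemma 8.** If $\mathcal C\subseteq\mathcal H_m$, then for every $\pi\in\Pi$, at every state,

$$V^\pi_{p_{2m}}\le4M\,\mathcal I+9MH^2\eta.$$

*Proof.* Fix $j\ge m$ with $j+m+2\le m^2$, and let $G=\mathcal Kp_j$. Because $\phi$ has a constant coordinate, $G(s,a)-G(s,\nu)$ is linear in $\phi(s,a)$ for fixed $s$. At $s\in\mathcal O\cap\mathcal H_{j+1}$, the spanner property and the AM–GM inequality give

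$$G(s,\pi)-G(s,\nu)\le2d\sqrt{\mathrm{Var}_{a\sim\nu(s)}G(s,a)}=2dW\sqrt{b(s)f_j(s)}\le\tfrac18b(s)+8d^2W^2f_j(s).$$

Outside $\mathcal H_{j+1}$ the left side is at most $2H\eta$. So (5) yields

$$V^\pi_{p_j}\le V_b^{\bar\nu}+2WV^\pi_{\bar\zeta}+\tfrac18V^\pi_{p_{j+1}}+8d^2W^2V^\pi_{f_j}+2H^2\eta.$$

Apply (5) again, now to $f_j$. Use Lemma 7 on $\mathcal H_{j+2}$ and the range bound outside it:

$$V^\pi_{f_j}\le V_b^{\bar\nu}+4WV^\pi_{\bar\zeta}+10\tau WV^\pi_{p_{j+2}}+2H^2\eta.$$

Since $M=80d^2W^3$ and $\tau M=1/8$, these combine to

$$V^\pi_{p_j}\le M\big(V_b^{\bar\nu}+V^\pi_{\bar\zeta}+H^2\eta\big)+\tfrac14V^\pi_{p_{j+2}}.\tag{7}$$

Under rewards $\zeta_v(s_{t+1})$, the value of $\pi$ is $V^\pi_{\zeta_v}-\zeta_v$. So for a valid seed, Lemma 4 and $\zeta_v\le b$ give

$$V^\pi_{\zeta_v}\le V_b^{\pi_v}+\varepsilon V^\pi_{p_{j+m+2}}+3H^2\eta.$$

Multiply by the indicator of validity and average over $v$. Invalid seeds contribute nonnegatively to $\mathcal I$, and $M\varepsilon\le1/4$. Substituting in (7) gives

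$$V^\pi_{p_j}\le2M\,\mathcal I+4MH^2\eta+\tfrac12V^\pi_{p_{j+m+2}}.$$

Iterate $\iota$ times from $j=2m$, which is allowed because $2m+\iota(m+2)\le m^2$. The remainder is at most $2^{-\iota}H=H\eta$. ∎

## Appendix F. Proof of the Main Theorems

**Lemma 9.** In every epoch, $\|\hat\theta-\theta^{\pi^*}\|_\Sigma\le\kappa$. After step 1(b), no optimal action has been removed, $\mathcal C\subseteq\mathcal H_m$, and $\Delta(s,a)\le6\kappa\alpha\,b(s)$ for all $a\in\mathcal A(s)$.

*Proof.* Use induction on epochs, and consider the call to Plan in step 1(b). At this point $\mathcal C\subseteq\mathcal H_m$. Lemma 4 with $j=m$ supplies $V\le V^*$ and $\theta$.

Fix an episode $k$ from an earlier epoch, and put $p'=b_k\mathbf 1_{\mathcal H_{2m}}\ge p_{2m}$. Let $\pi'$ follow $\nu$ at states that were new in episode $k$, and $\pi^*$ elsewhere. It belongs to the class $\Pi$ of that episode. Let $\pi$ follow $\pi^*$ at currently certified states, and $\pi'$ elsewhere. It belongs to the current class $\Pi$.

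The policy $\pi$ can be suboptimal only where $b_k=1$. So Lemma 1(b) gives $\Delta(\cdot,\pi)\le Hp'+3H\eta$. By (1) and Lemma 4,

$$V^*-V\le(H+1)V^\pi_{p'}+6H^2\eta.$$

The policies $\pi$ and $\pi'$ differ only at states where $p'=1$. From the first such state onward, $\pi$ collects at most $H$ units of $p'$ in expectation, and $\pi'$ collects at least one. Hence $V^\pi_{p'}\le HV^{\pi'}_{p'}$. Lemma 8, applied in the epoch of episode $k$, now gives

$$0\le V^*-V\le8H^2M\,\mathcal I_k+24MH^4\eta.$$

Apply $P$ at the sample of episode $k$. The middle term becomes $\langle\phi_k,\theta^{\pi^*}-\theta\rangle$. By Lemma 2,

$$\|\theta^{\pi^*}-\theta\|_\Sigma\le\frac{8H^2M\sqrt\Gamma}{\alpha}+24MH^4\eta\sqrt K+2\bar B\sqrt{2K\lambda}\le\kappa-\beta.$$

In the first epoch only the last summand is present. Together with $\|\hat\theta-\theta\|_\Sigma\le\beta$, this proves the confidence bound.

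If $a'$ removes $a$ at $s$, then $Q^*(s,a')-Q^*(s,a)>\kappa\|\phi(s,a)\|_{\Sigma^{-1}}>3H\eta$. So $a$ is not optimal, and $s\in\mathcal H_m$ by Lemma 1(b).

At a state that is not new, a surviving action was not removed by $\pi^*(s)$, which also survives. Its gap is therefore at most $3\kappa\cdot2\sigma(s)=6\kappa\alpha b(s)$. At a new state, $b=1$ and $\Delta\le H\le6\kappa\alpha$. ∎

*Proof of Theorem 1.* RME plays only surviving actions. By Lemmas 2 and 9, with probability at least $1-3\delta/4$,

$$\sum_{k,t}\Delta(s_t^k,a_t^k)^2\le N_0:=36\kappa^2\Gamma.$$

Let $D_k=\sum_{t\le m}\Delta(s_t^k,a_t^k)\in[0,mH]$. On this event $\sum_kD_k^2\le mN_0$ and $\sum_kD_k\le N_0/\Delta_{\min}$.

Let $\mathbb E_k$ condition on the past and $s_1^k$. Identity (1) with $U=V^*$ gives $0\le\mathrm{reg}_k\le\mathbb E_kD_k+H^2\eta$. Apply Lemma 12 to $D_k/(mH)$ and to its square, each with failure probability $\delta/8$:

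$$\sum_k\mathrm{reg}_k\le\frac{2N_0}{\Delta_{\min}}+2mH\log\frac8\delta+1,\qquad\sum_k\mathrm{reg}_k^2\le4mN_0+4m^2H^2\log\frac8\delta+1.$$

If no gap is positive, the regret is zero. Otherwise $\Delta_{\min}\le H$, and the stated bounds follow, using Cauchy–Schwarz for $\sqrt{NK}$.

For the running time, evaluating $\mathcal A(s)$ replays at most $4d\ell$ elimination rounds. Each epoch makes at most $J$ calibration updates, with $O(d^4)$ sums to check per update. Each episode calls Plan at most $m+1$ times, and each call solves $m$ regressions on the stored rollouts. Spanners are computed by Lemma 10. ∎

*Proof of Theorem 2.* After each step, declare the episode over with probability $1-\gamma$, and treat the actual next state as the next initial state. The resulting episodic MDP has the same action-value functions as the discounted one, with $H=\lceil1/(1-\gamma)\rceil$. The first $T$ steps lie within the first $T$ episodes. Theorem 1 with $K=T$ and failure probability $\delta/2$ gives the first bound. For the second, write

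$$(1-\gamma)V^*(s_t)-r_t=\Delta(s_t,a_t)+\big[Q^*(s_t,a_t)-r_t-\gamma V^*(s_{t+1})\big]+\gamma\big[V^*(s_{t+1})-V^*(s_t)\big].$$

The first terms sum to at most $\sqrt{NT}$. The second are martingale differences bounded by $H$. The third telescope to at most $H$. Apply Azuma's inequality with failure probability $\delta/2$, and enlarge $N$. ∎

## Appendix G. Technical Lemmas

**Lemma 10** (Awerbuch and Kleinberg, 2008). Every bounded subset of $\mathbb R^d$ has a spanner. For a finite set, one can be computed in time polynomial in $d$ and the size of the set.

**Lemma 11** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_k$ be predictable with $\|\phi_k\|\le1$, and let $\xi_k$ be conditionally centered and $\varsigma$-sub-Gaussian. With probability at least $1-\delta'$, for all $n\le K$,

$$\Big\|\sum_{k\le n}\phi_k\xi_k\Big\|^2_{(\lambda I+\sum_{k\le n}\phi_k\phi_k^\top)^{-1}}\le\varsigma^2\big(d\log(1+K/\lambda)+2\log(1/\delta')\big).$$

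**Lemma 12.** Let $(\mathcal F_k)$ be a filtration, and let $X_k\in[0,1]$ be $\mathcal F_{k+1}$-measurable. With probability at least $1-\delta'$,

$$\sum_{k\le K}\mathbb E[X_k\mid\mathcal F_k]\le2\sum_{k\le K}X_k+2\log(1/\delta').$$

*Proof.* Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{k\le n}\big(\tfrac12\mathbb E[X_k\mid\mathcal F_k]-X_k\big)$ is a supermartingale. Apply Markov's inequality. ∎
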